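# Off-policy Evaluation without Mixing: A Transportation Inequality for Markovian Data and Near-optimal Confidence Intervals

Claude

*Autonomous unpublished manuscript*

Logged data in reinforcement learning often consist of one trajectory that is far from stationary. The number of visits to each state then depends on the observed transitions, and existing confidence intervals handle this dependence either by assuming mixing or by losing a power of the number of states. We show that neither is necessary. Our main tool is a transportation inequality for the transitions of an arbitrary terminating finite Markov chain. Once the last exit from each state is set aside, it has the same constant as Marton's inequality for independent variables. It yields a polynomial-time confidence interval for any bounded performance measure of any target policy, valid at every sample size. For the discounted value, a variance-adaptive version matches an instance-wise lower bound up to logarithmic factors. The number of visits it needs per state-action pair does not grow with the number of states, except through logarithms.

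## 1. Introduction

A policy for treating patients or operating equipment usually has to be assessed before it is tried. Off-policy evaluation (OPE) does so from data logged under another policy, and its conclusions are useful only if they come with a trustworthy confidence interval (CI). The log may be a single run of a system that never returns to its earlier states.

Wang, Gao and Zha (2020) posed the problem of building finite-sample CIs from such data, with no mixing condition. Their interval is computed from a rectangular robust Markov decision process (MDP). If $d_\pi$ is the visitation distribution of the target policy and $n_x$ is the number of logged visits to $x$, their length bound has the first of the two forms

$$\sum_x \frac{d_\pi(x)}{\sqrt{n_x}}\qquad\text{and}\qquad \Big(\sum_x \frac{d_\pi(x)^2}{n_x}\Big)^{1/2}.\tag{1}$$

Efficiency theory suggests the second, which can be smaller by the square root of the number of states. They attribute the loss to rectangularity, which appears necessary for tractability (Wiesemann et al. 2013), and leave the optimal rate open. There are three obstacles.

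(I) The second form requires errors at different states to cancel. Given the counts $n_x$, however, the transitions are not independent samples. The empirical kernel is biased, and the biases add up (Example 1).

(II) Without mixing, the counts need not concentrate. A union bound over their possible values brings back the number of states.

(III) The value is nonlinear in the kernel. In a large state space, the usual second-order terms dominate the second form in (1).

We address these by replaying the target policy on the logged transitions, drawn without replacement, with the last exit from each state-action pair kept last. The uncertainty of the result is governed by the expected number of transitions that two independent replays share. Our contributions are the following.

- We prove a transportation inequality for the log of any terminating finite Markov chain (Theorem 1). It involves neither a mixing coefficient nor the number of states.
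- We derive a polynomial-time CI for any bounded functional of any target policy, including history-dependent ones (Theorem 2). It needs no ergodicity, overlap, minimum sample size or knowledge of the behavior policy.
- For the discounted value we attain the second form in (1) at the realized counts, with the efficient variance (Theorem 3). We show that no valid CI is shorter by more than a logarithmic factor, once each pair has been visited often enough (Theorem 4 and Proposition 1).

### Related Work

**Uncertainty Quantification for OPE.** Efficient estimators and CIs are known for independent episodes or transitions, or under mixing (Yin and Wang 2020, Duan et al. 2020, Dai et al. 2020, Kallus and Uehara 2022). Wang et al. (2026) study a bootstrap for finite-horizon tabular MDPs. Two works allow more general logging than we do. The interval of Feng et al. (2021) is valid without mixing, but their a priori length bounds require further assumptions on dependence and involve a kernel norm of the importance weights. Madhow et al. (2023) treat adaptively collected episodes and obtain a variance-weighted bound of the first form in (1), with a remainder proportional to the number of states. Replay without replacement is due to Fonteneau et al. (2013) and Mandel et al. (2016). Grünewälder and Obermayer (2011) construct unbiased on-policy value estimates by averaging over rearrangements of the data.

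**Concentration for Markov Chains.** Marton (1996) proved a transportation form of the convex distance inequality of Talagrand (1995). Its extensions to dependent sequences use contraction or mixing (Marton 1996, Samson 2000), and for general functions of a time-indexed path some such condition is necessary (Dedecker and Gouëzel 2015). We index transitions by their state of origin instead, as in Billingsley (1961). This device has been used to bound the empirical kernel row by row (e.g., Wolfer 2019). That transitions other than last exits can be permuted is classical (Zaman 1984). Our Lemma EC.1 adapts the unfiring and reverse cycle-popping steps in a simulation algorithm of Friedrich and Levine (2013), which builds on Wilson (1996). What is new is to use these steps as a filtration and to construct a coupling of Marton's type along it.

Section 2 describes the model and Section 3 the estimator. Section 4 states the transportation inequality, and Section 5 gives the CIs and the lower bound. All proofs are in the Appendices.

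## 2. Off-Policy Evaluation

Let $\mathcal S$ and $\mathcal A$ be finite, and put $\mathcal X=\mathcal S\times\mathcal A$. A transition from the pair $x$ has an *outcome* $y=(r,s')\in[0,1]\times\mathcal S$ with unknown law $P_x$. The initial distribution $d_0$, the discount factor $\gamma$ and the target policy $\pi$ are known. Write $H=1/(1-\gamma)$. For a stationary $\pi$, set

$$R_\pi=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^tr_t,\qquad D_x=\sum_{t\ge 0}\gamma^t\,\mathbb P_\pi(x_t=x)=H\,d_\pi(x).$$

Let $V(s)$ and $Q(x)$ be the value functions, normalized in the same way to lie in $[0,1]$. The Bellman residual and its variance are

$$\epsilon(x,y)=(1-\gamma)r+\gamma V(s')-Q(x),\qquad \sigma_x^2=\mathbb E_{y\sim P_x}\,\epsilon(x,y)^2 .$$

For each $x$, the residual has mean zero and ranges over an interval of length at most one.

**Assumption 1.** *The log $\mathcal D$ consists of $J$ independent trajectories. Their initial pairs have arbitrary laws, and all later actions are drawn from one stationary policy $\pi_b$, which may be unknown. The lengths follow one of two models, each with an associated number $p$.*

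(E) *Episodic logs. After each transition, the trajectory ends with a probability that depends only on $(x,y)$. It ends almost surely. Set $p=0$.*

(C) *Cut logs. The trajectories are cut at arbitrary positive lengths, possibly data-dependent, whose sum is at most a fixed $N$. Set $p=J\log(eN/J)$.*

Thus $p=\log(eN)$ for one trajectory of length $N$. The second model reduces to the first.

**Lemma 1.** *For every nonnegative function $F$ of the log, the expectation of $F$ in model (C) is at most $e^p$ times its expectation in model (E) with constant termination probability $J/N$.*

List the trajectories one after another. Let $n_x$ be the number of transitions from $x$, and let $T=\sum_xn_x$. The final transition from $x$ is its *last exit*. All other transitions are *ordinary*.

**Remark 1 (Many trajectories).** If $J$ is large and the trajectories have a fixed length $T_0$, one can cut each at an independent geometric time with parameter $\min\{1,\log(J/\delta)/T_0\}$. The result agrees with an episodic log with probability at least $1-\delta$. This achieves $p=0$ and shortens the trajectories by a logarithmic factor.

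## 3. Off-Policy Evaluation by Replay

An *experiment* is a randomized procedure that adaptively requests outcomes at pairs $x$ and returns a number in $[0,1]$. We require it to stop almost surely when each request is answered by a fresh draw from $P_x$. Its *value* $R$ is its expected output in that case.

For example, run $\pi$ from $d_0$, stop after each transition with probability $1-\gamma$, and return the last reward. This *discounted experiment* has value $R_\pi$. Other experiments give the probability of a safety violation, a tail probability of the return, or the performance of a learning algorithm.

To *shuffle* the log, put the ordinary transitions from each pair in uniformly random order, independently across pairs, and place the last exit after them.

---

**Algorithm 1** Replay of an experiment

1. Shuffle the log.
2. Run the experiment, answering its $k$-th request at $x$ with the outcome of the $k$-th transition in the list of $x$.
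3. If a request cannot be answered, stop and set $(Y^-,Y^+)=(0,1)$. Otherwise let $Y^-=Y^+$ be the output.
4. Return $Y^-$, $Y^+$ and the set $\Gamma$ of transitions used.

---

Define the lower and upper estimates, the usage probabilities and the *overlap* by

$$\mathcal L=\mathbb E[Y^-\mid\mathcal D],\qquad \mathcal U=\mathbb E[Y^+\mid\mathcal D],\qquad \alpha_i=\mathbb P(i\in\Gamma\mid \mathcal D),\qquad \kappa=\sum_i\alpha_i^2 .$$

The gap $\mathcal U-\mathcal L$ is the probability that the replay runs out of data. The overlap equals $\mathbb E[\,|\Gamma\cap\Gamma'|\mid\mathcal D]$ for two independent replays.

**Remark 2 (Tractability).** A replay uses at most $T$ transitions. The quantities $\mathcal L$, $\mathcal U$, $\kappa$, and $\hat v$ in Section 5.2, are means of variables in $[0,T]$ computed from one or two replays. By Hoeffding's inequality, $O(T^2\zeta^{-2}\log(2/\delta))$ replays determine them to accuracy $\zeta$ with probability $1-\delta$. Hence the intervals below can be computed to any inverse-polynomial accuracy with polynomially many replays.

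## 4. A Transportation Inequality for Markovian Data

The next theorem concerns a log whose law has been distorted, for instance by conditioning on the failure of a CI. It says that such a log can be repaired by changing a small and well-spread set of outcomes.

**Theorem 1.** *Let $\mathbb P$ be the law of an episodic log. Let $\mathbb Q$ be a law of logs with $\mathrm{KL}(\mathbb Q\|\mathbb P)<\infty$ under which $T$ is bounded. On some probability space there are a log $\mathcal D\sim\mathbb Q$, a $\sigma$-field $\mathcal G\supseteq\sigma(\mathcal D)$, a random set $\mathcal M$ of marked transitions, and a shadow outcome $y_i'$ for each transition $i$, with the following properties. Write $B_i=\Pr(i\in\mathcal M\mid\mathcal G)$.*

(I) *If $i\notin\mathcal M$, then $y'_i=y_i$.*

(II) *After a shuffle with fresh randomness, the shadow outcomes at each $x$ are the first $n_x$ entries of an array $(y'_{x,k})_{x\in\mathcal X,k\ge1}$ of independent variables with $y'_{x,k}\sim P_x$.*

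(III) *For every $\theta\in[0,1)$,*

$$\mathbb E\Big[\sum_{i\text{ ordinary}}B_i^2+\theta\sum_{i\text{ last exit}}B_i^2\Big]\le\frac{2}{1-\theta}\,\mathrm{KL}(\mathbb Q\|\mathbb P).$$

(IV) *For distinct ordinary transitions $i$ and $j$, $\Pr(i,j\in\mathcal M\mid\mathcal G)\le B_iB_j$.*

With $\theta=0$, the constant in (III) is that of Marton's inequality for product measures. Part (II) does not make the array independent of the counts. It does imply that a replay on the shadow outcomes is the beginning of a run in the true environment, which is what we need.

The proof reaches the log from above. It starts with too many independent transitions at every pair and deletes uniformly random ones, one at a time, until the log remains. The Markov structure makes it possible to choose the next pair without knowing the order of the transitions that are left.

## 5. Uncertainty Quantification

Throughout this section, Assumption 1 holds and $\delta\in(0,1/2]$.

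### 5.1. Confidence Interval at Every Sample Size

**Theorem 2.** *For every experiment and every $\lambda>0$,*

$$\mathbb E\exp\big(\lambda(\mathcal L-R)-2\lambda^2\kappa\big)\le e^p,\qquad \mathbb E\exp\big(\lambda(R-\mathcal U)-2\lambda^2\kappa\big)\le e^p .\tag{2}$$

*If last exits are withheld from the replay, then (2) holds with $1/2$ in place of $2$. Consequently, $R\in[\mathcal L-w,\ \mathcal U+w]$ with probability at least $1-\delta$, where*

$$w=\inf_{k=0,1,\dots}\Big\{2^{k+1}\kappa+2^{-k}\Big(p+\log\frac{2(k+1)(k+2)}{\delta}\Big)\Big\}.$$

Balancing the two terms gives

$$\min\{w,1\}=O\Big(\sqrt{\kappa\,\big(p+\log(1/\delta)+\log\log(e+1/\kappa)\big)}\Big).$$

The case of a single request is already a statement of independent interest. It is a Hoeffding inequality in which the random visit counts appear as though they had been fixed in advance.

**Corollary 1.** *For $x\in\mathcal X_0\subseteq\mathcal X$, let $g_x$ be a function of the outcome with values in an interval of length $c_x>0$. Let $\bar g_x$ be its average over the ordinary transitions from $x$. Then*

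$$\mathbb E\Big[\mathbf 1\{\min_{\mathcal X_0}n_x\ge2\}\,\exp\sum_{x\in\mathcal X_0}\Big(\bar g_x-\mathbb E_{P_x}g_x-\frac{c_x^2}{2(n_x-1)}\Big)\Big]\le e^p .$$

The special treatment of last exits is essential.

**Example 1.** Take states $1,\dots,S$ on a cycle and one action. With equal probabilities, the chain stays put with reward $0$ or advances with reward $1$. One episode starts at $1$ and ends on leaving $S$. The experiment returns one reward from a uniformly chosen state, so $R=1/2$.

The counts are independent geometric variables. The plug-in estimate $S^{-1}\sum_s1/n_s$ therefore converges to $\log 2$ as $S\to\infty$, and the first form in (1) stays bounded away from zero. In contrast, $\mathcal L=\mathcal U$ is the fraction of states with $n_s=1$, and $\kappa\le1/S$. At any fixed confidence level, Theorem 2 gives an interval of length $O(\sqrt{\log\log S/S})$.

### 5.2. Confidence Interval with the Efficient Variance

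We now consider the discounted experiment. Let $\mathcal X_\pi=\{(s,a):\pi(a|s)>0\}$, and define

$$n_*=\min_{x\in\mathcal X_\pi}n_x,\qquad \kappa_*=\sum_{x\in\mathcal X_\pi}\frac{D_x^2}{n_x},\qquad v=\sum_{x\in\mathcal X_\pi}\frac{D_x^2\sigma_x^2}{n_x}.$$

Thus $\sqrt{\kappa_*}$ is $H$ times the second form in (1), and $v$ is the Cramér–Rao variance evaluated at the realized counts. To estimate $v$, compute the value functions of $\pi$ in the empirical MDP formed by the ordinary transitions. Let $\hat\epsilon_i$ be the resulting residual of transition $i$, and put $\hat v=\sum_i\alpha_i^2\hat\epsilon_i^2$.

Fix an integer $N\ge3$, which in model (C) is the bound in Assumption 1. Set

$$\ell=p+\log\frac{2\log N}{\delta},\qquad \Lambda=p+\log\frac N\delta,\qquad \Delta=H\Lambda^2\sqrt{\frac{\kappa_*}{n_*}} .$$

**Theorem 3.** *There is an absolute constant $C$ such that the following holds with probability at least $1-\delta$. If $T\le N$ and $n_*\ge CH^2\Lambda^3$, then*

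(I) $\kappa_*/2\le\kappa\le2\kappa_*$ *and* $\mathcal U-\mathcal L\le N^{-4}$;

(II) $|\mathcal L-R_\pi|\le C(\sqrt{v\ell}+\Delta)$;

(III) $|\sqrt{\hat v\ell}-\sqrt{v\ell}|\le C\Delta$.

Both conditions can be checked from the log. For a suitable absolute constant $C'$, report

$$\mathcal L\pm C'\Big(\sqrt{\hat v\ell}+H\Lambda^2\sqrt{\kappa/n_*}\Big)\tag{3}$$

when they hold, and $[0,1]$ otherwise. This is a valid $(1-\delta)$-CI for every MDP. On the event of the theorem, (3) has length $O(\sqrt{v\ell}+\Delta)$.

The remainder $\Delta$ aggregates over pairs in the same way as the leading term. If $\sigma_x\ge\sigma$ on $\mathcal X_\pi$, it is dominated as soon as $n_*\ge H^2\Lambda^4/\sigma^2$, however large the state space is. Part (I) also controls the interval of Theorem 2. For instance, if $n_x\ge Td_\pi(x)/C_\pi$ for all $x$, then $\kappa_*\le H^2C_\pi/T$.

### 5.3. Lower Bound

Suppose that the log is episodic or has deterministic lengths, and that $\mathbb En_x>0$ on $\mathcal X_\pi$. Define

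$$\bar v=\sum_{x\in\mathcal X_\pi}\frac{D_x^2\sigma_x^2}{\mathbb En_x},\qquad \bar b=\max_{x\in\mathcal X_\pi}\frac{D_x}{\mathbb En_x}.$$

**Theorem 4.** *Let $\delta\le2^{-8}$, and consider any interval that covers $R_\pi$ with probability at least $1-\delta$ for every choice of $(P_x)$. At every MDP with $\bar v>0$, with probability at least $1/2$, its length is at least*

$$\min\Big\{\frac{\sqrt{\bar v\log(1/\delta)}}{12},\ \frac{\bar v}{8\bar K\bar b}\Big\},\qquad\text{where }\bar K=\big\lceil H\log(2H\bar b/\bar v)\big\rceil .$$

If $\sigma_x\ge\sigma$, the first term is the minimum once $\min_x\mathbb En_x\ge\bar K^2\log(1/\delta)/\sigma^2$. The upper bound uses realized counts and the lower bound uses expected counts. These too can be compared without mixing.

**Proposition 1.** *We have $\mathbb E[v\,\mathbf 1_{\mathcal E}]\le2\log(eN)\,\bar v$ in each of the following cases.*

(I) *The log is one trajectory of length $N$, and $\mathcal E$ is the event that every pair in $\mathcal X_\pi$ occurs in its first $\lceil N/2\rceil$ steps.*

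(II) *The log is episodic, and $\mathcal E=\{n_*\ge1,\ T\le N\}$.*

By Markov's inequality, $v\le20\log(eN)\bar v$ on $\mathcal E$, except with probability $1/10$. So in both cases the leading term in Theorem 3 is within a factor $O(\log N)$ of the leading term in Theorem 4.

## 6. Concluding Remarks

When the logging policy is stationary, errors at different states cancel whether or not the chain mixes, and a CI that exploits this is computable by simulation. The loss in the number of states identified by Wang, Gao and Zha is therefore required neither by dependence nor by tractability. We have not optimized the constants or logarithms in Theorem 3. Our results do not cover history-dependent logging policies or a change of environment between logging and deployment.

# Supplementary Material

## Appendix EC.1: Proofs for Section 2

*Proof of Lemma 1.* Continue the trajectories indefinitely, and let $\mathcal D(t)$ be the log cut at the lengths $t=(t_1,\dots,t_J)$. Put $\beta=J/N$. If $\sum_jt_j\le N$, then independent geometric lengths with parameter $\beta$ equal $t$ with probability

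$$\beta^J(1-\beta)^{\sum_jt_j-J}\ge\beta^J(1-\beta)^{N-J}\ge e^{-p}.$$

In model (C) we have $\mathbb EF\le\sum_{t:\sum t_j\le N}\mathbb EF(\mathcal D(t))$. By the display, this is at most $e^p$ times the expectation under geometric lengths. □

## Appendix EC.2: Proof of Theorem 1

### EC.2.1. Reaching the Log by Random Deletions

A *card* at $x$ consists of an outcome and a *pointer*. The pointer is the next pair of the logging process, or $\dagger$ if the trajectory ends. Let $\nu_x$ be the law of a card at $x$, and take independent cards $\xi_{x,k}\sim\nu_x$ for $k\ge1$. Letting the $k$-th transition from $x$ use $\xi_{x,k}$ generates a log with law $\mathbb P$.

For a vector $m$ of nonnegative integers, let $I_x(m)$ be the number of trajectories starting at $x$, plus the number of cards $\xi_{z,k}$ with $k\le m_z$ that point to $x$. Then $I_x(n)=n_x$. The cards $\xi_{x,m_x}$ with $m_x\ge1$ are the *top cards*.

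Call $x$ *removable* at $m$ if either

- $m_x>I_x(m)$, or
- $m_z\le I_z(m)$ for all $z$, and $x$ lies on a directed cycle, possibly a loop, formed by the pointers of the top cards.

**Lemma EC.1.** *Let $m\ge n$ coordinatewise. Every removable $x$ has $m_x>n_x$. If no pair is removable, then $m=n$.*

*Proof.* If $m_x>I_x(m)$, then $m_x>I_x(n)=n_x$. Now suppose that $m_z\le I_z(m)$ for all $z$, so that

$$\sum_z(m_z-n_z)\le\sum_z\big(I_z(m)-I_z(n)\big).$$

The left side counts the surplus cards, those $\xi_{z,k}$ with $n_z<k\le m_z$. The right side counts the surplus cards that do not point to $\dagger$. Hence no surplus card points to $\dagger$, and $m_z-n_z=I_z(m)-I_z(n)$ for every $z$. So all surplus cards point into $A=\{z:m_z>n_z\}$.

In particular, the top cards at $A$ point into $A$. Thus $A$ contains a cycle if it is nonempty, and a cycle that meets $A$ lies in $A$. A cycle disjoint from $A$ would consist of last exits. This is impossible, because the time of the last exit strictly increases along their pointers. □

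Choose $M$ such that $T\le M$ almost surely under $\mathbb Q$. Generate the first $M$ cards at each pair by drawing $M$ independent labeled cards and ordering them by an independent uniform permutation. Reveal this information in two stages.

*Stage 1.* Reveal the initial pairs, and then the values of the labeled cards one at a time. The cards at $x$ form its *pool*.

*Stage 2.* A *move* at $x$ first discards its top card, if there is one. If the pool is nonempty, the move then reveals which pool card has the highest position, and that card leaves the pool to become the top card. Make one move at every pair, so that $m\equiv M$. Then, while some pair is removable, make a move at the first such pair and decrease its $m_x$ by one.

The pool at $x$ always consists of the cards in positions below $m_x$. Removability depends on these cards only as an unordered set, so the next move is determined by what has been revealed. Under $\mathbb P$, each move therefore draws a uniformly random card from its pool, conditionally on the past. By Lemma EC.1, on $\{T\le M\}$ the process ends at $m=n$. The pools are then the ordinary transitions and the top cards are the last exits.

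### EC.2.2. The Coupling

Extend $\mathbb Q$ to the initial pairs, labeled cards and permutations through the density $d\mathbb Q/d\mathbb P$ of the log. This leaves the relative entropy unchanged. Sample these objects from $\mathbb Q$, and let $\mathcal G$ be the $\sigma$-field they generate. We follow the two stages and maintain a shadow *partner* for each card. Each step uses fresh auxiliary randomness, independent of $\mathcal G$.

*Stage 1.* Suppose that the next card $Z$ has conditional density $g$ with respect to $\nu_x$. With probability $(1-1/g(Z))_+$, mark it and draw its partner from the law proportional to $(1-g)_+\,d\nu_x$. Otherwise let its partner be a copy of $Z$. Given the past, the partner has density $\min(g,1)+(1-g)_+=1$.

*Stage 2.* Suppose that a move draws from a pool of size $k$, and chooses card $j$ with conditional probability $q_j$ under $\mathbb Q$. Put

$$u=\frac1k,\qquad a_j=\Big(1-\frac u{q_j}\Big)_+,\qquad t=\sum_jq_ja_j=\sum_i(u-q_i)_+,\qquad \omega_i=\frac{(u-q_i)_+}{t},$$

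with $a_j=0$ if $q_j=0$ and $\omega=0$ if $t=0$. When $j$ is drawn, do the following with probability $a_j$: choose a card $i$ from the distribution $\omega$, exchange the partners of $i$ and $j$, and mark both cards. Then $j$ leaves the pool together with its current partner.

The shadow card that was attached to $i$ before this step leaves with probability $q_i(1-a_i)+t\omega_i=u$. So the shadow card drawn is uniform on the shadow pool, given the entire past.

Marks are permanent. Let $\mathcal M$ consist of the marked cards that remain at the end, and let $y_i'$ be the outcome on the final partner of $i$. Property (I) is immediate.

For (II), the labeled shadow cards are independent with laws $\nu_x$. Give them positions $M,M-1,\dots$ in the order in which they are drawn, and let the final shuffle fill the remaining positions. Each pair then undergoes one conditionally uniform choice from each of the sizes $M,M-1,\dots,1$. Only the interleaving of these choices is adaptive. Hence, given the shadow cards, each family of orders has probability $(M!)^{-|\mathcal X|}$. Appending fresh cards gives the required array.

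For (IV), the markings at different steps are independent given $\mathcal G$, since their probabilities do not depend on the shadow cards. A step marks at most one card that stays in the pool. If $b_{s,i}$ is the conditional probability that step $s$ marks $i$, then for distinct ordinary $i,j$,

$$\Pr(i,j\notin\mathcal M\mid\mathcal G)=\prod_s(1-b_{s,i}-b_{s,j})\le(1-B_i)(1-B_j).$$

This is equivalent to (IV).

### EC.2.3. The Cost of the Coupling

In this subsection, $B_i$ denotes the conditional probability, given $\mathcal G$, that $i$ has been marked by the steps made so far. It is a function of the revealed information. Consider the potential

$$\Phi=\sum_{i\text{ in a pool}}B_i^2+\theta\sum_{i\text{ on top}}B_i^2 .$$

Taylor's theorem gives

$$\frac{(z-1)^2}{\max(z,1)}\le2(z\log z-z+1),\qquad z\ge0.\tag{EC.1}$$

A step of Stage 1 increases $\Phi$ in conditional expectation by $\int(g-1)_+^2/g\,d\nu_x$. By (EC.1), this is at most $2\int g\log g\,d\nu_x$.

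Now consider a move. Discarding the old top card does not increase $\Phi$. If $j$ is drawn, then $B_j$ becomes at most $B_j+a_j$, and every other $B_i$ in that pool becomes $B_i+(1-B_i)a_j\omega_i$. Since $\sum_i\omega_i^2\le1$, the increase in $\Phi$ is at most

$$2a_j\sum_i\omega_iB_i(1-B_i)+a_j^2-B_j^2+\theta(B_j+a_j)^2 .$$

Averaging over $j\sim q$ gives $\sum_i\phi_i$, where

$$\phi_i=2(u-q_i)_+B_i(1-B_i)+q_i\big[a_i^2-B_i^2+\theta(B_i+a_i)^2\big].$$

If $q_i<u$, then $a_i=0$, and

$$\phi_i\le2(u-q_i)B_i-(1-\theta)uB_i^2\le\frac{(u-q_i)^2}{(1-\theta)u}.$$

If $q_i\ge u$, we use $\max_B\{\theta(B+a)^2-B^2\}=\theta a^2/(1-\theta)$ to get

$$\phi_i\le\frac{q_ia_i^2}{1-\theta}=\frac{(q_i-u)^2}{(1-\theta)q_i}.$$

By (EC.1), $\sum_i\phi_i\le\frac2{1-\theta}\sum_iq_i\log(q_i/u)$.

Thus each step increases $\mathbb E\Phi$ by at most $2/(1-\theta)$ times its expected conditional relative entropy. By the chain rule, these entropies sum to at most $\mathrm{KL}(\mathbb Q\|\mathbb P)$. Since $\Phi$ starts at zero, (III) follows. □

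## Appendix EC.3: Proofs for Section 5

### EC.3.1. Proofs for Section 5.1

*Proof of Theorem 2.* By Lemma 1, it suffices to prove (2) for episodic logs with $p=0$. Let $F=\lambda(\mathcal L-R)-2\lambda^2\kappa$. For large $M$, let $\mathbb Q$ have density proportional to $e^F\mathbf 1\{T\le M\}$ with respect to $\mathbb P$. Then

$$\log\mathbb E_{\mathbb P}\big[e^F\mathbf 1\{T\le M\}\big]=\mathbb E_{\mathbb Q}F-\mathrm{KL}(\mathbb Q\|\mathbb P).\tag{EC.2}$$

Apply Theorem 1. Run the replay, and run the experiment on the shadow array with the same shuffle and the same internal randomness. By Theorem 1(II), the second run has an output $Y'$ with mean $R$. If the replay finishes without using a marked transition, the two outputs agree. Therefore both $Y^--Y'$ and $Y'-Y^+$ are at most $|\Gamma\cap\mathcal M|$.

The sets $\Gamma$ and $\mathcal M$ are independent given $\mathcal G$, so

$$\mathbb E_{\mathbb Q}\mathcal L-R\le\mathbb E\sum_i\alpha_iB_i .$$

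Use $\lambda\alpha_iB_i\le2\lambda^2\alpha_i^2+B_i^2/8$. Theorem 1(III) with $\theta=1/2$ gives $\mathbb E\sum_iB_i^2\le8\,\mathrm{KL}(\mathbb Q\|\mathbb P)$. Hence (EC.2) is nonpositive, and letting $M\to\infty$ proves the first inequality. The second is proved in the same way.

If last exits are withheld, use $\theta=0$ and $\lambda\alpha_iB_i\le\lambda^2\alpha_i^2/2+B_i^2/2$.

For the CI, apply Markov's inequality to both parts of (2), with $\lambda=2^k$ and error probability $\delta/(2(k+1)(k+2))$, and sum over $k$. □

*Proof of Corollary 1.* Shift $g_x$ to take values in $[0,c_x]$, and put $\lambda=\sum_xc_x$. Apply Theorem 2, with last exits withheld, to the experiment that chooses $x$ with probability $c_x/\lambda$, makes one request there, and returns $g_x/c_x$. When all $n_x\ge2$, we have $\lambda\mathcal L=\sum_x\bar g_x$ and $\lambda^2\kappa=\sum_xc_x^2/(n_x-1)$. □

### EC.3.2. Proof of Theorem 3

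By Lemma 1, it suffices to treat episodic logs, with $p\ge0$ as a parameter, and to bound the failure probability by $e^{-p}\delta$. We write $\lesssim$ for inequality up to an absolute constant that does not depend on $C$. All pairs range over $\mathcal X_\pi$, and $\|\cdot\|$ is the Euclidean norm.

We may assume that the two conditions of the theorem can hold. Then $|\mathcal X_\pi|\le N$, $H^2\le N$ and $N\ge C$. Under those conditions, the Cauchy–Schwarz inequality gives $\kappa_*\ge1/N$, and so $\sqrt{\kappa_*/n_*}\ge1/N$.

**Step 1: Truncation.** Put $m_x=n_x-1$ and $K=\lceil4H\log N\rceil\lesssim H\Lambda$. By taking $C$ large, we can make $\min_xm_x/(K^2\Lambda)$ exceed any given absolute constant.

Stop the experiment after at most $K$ transitions, and let it return $V(s_K)$ if it is still running. Its replay uses only ordinary transitions and never runs out of data. Since $\gamma^K\le N^{-4}$, we get $\mathcal U-\mathcal L\le N^{-4}$. Truncation changes $\mathcal L$ by at most $N^{-4}$, and changes the vectors $\alpha$ and $D$ by at most $N^{-3}$ in $\ell^1$. These errors are negligible in (I)–(III). From now on, $\mathcal L$, $\alpha$, $\kappa$ and $D$ refer to the truncated experiment.

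Let $\epsilon_i$ be the true residual of transition $i$. The mean output telescopes:

$$\mathcal L=\mathbb E\Big[V(s_0)+\sum_{t<K}\gamma^t\big((1-\gamma)r_t+\gamma V(s_{t+1})-V(s_t)\big)\,\Big|\,\mathcal D\Big]=R_\pi+\sum_i\alpha_i\epsilon_i .$$

Here the path is run for all $K$ steps, and $V(s_t)$ may be replaced by $Q(s_t,a_t)$ because actions are drawn afresh from $\pi$.

For an ordinary transition $i$ from $x$, put $\bar\alpha_i=D_x/m_x$. Let $\bar\epsilon_x$ be the average residual of the ordinary transitions from $x$. Then

$$\mathcal L-R_\pi=\sum_xD_x\bar\epsilon_x+W,\qquad W=\sum_i(\alpha_i-\bar\alpha_i)\epsilon_i .\tag{EC.3}$$

Let $A_x=\sum_{i\text{ from }x}\alpha_i$ be the expected number of visits of the replay to $x$. At each visit, a given transition is drawn with probability at most $1/(m_x-K)$. Hence

$$\alpha_i\le\frac{A_x}{m_x-K},\qquad \frac{A_x^2}{m_x}\le\sum_{i\text{ from }x}\alpha_i^2\le\frac{A_x^2}{m_x-K}.\tag{EC.4}$$

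**Step 2: Slicing.** Let $m_0\le N$ be a power of two, and let $\eta=c\sqrt{\Lambda/m_0}$. Call an array of outcomes *regular* if, for every $x$ and every $k\in[m_0,N]$, the first $k$ residuals at $x$ have mean within $\eta$ of $0$ and root mean square within $\eta$ of $\sigma_x$. For a suitable absolute $c$, the Hoeffding and Chernoff bounds and a union bound show that an independent array is regular with probability at least $1-e^{-3\Lambda}$.

For powers of two $m_0$ and $\kappa_0$, a *slice* is the set of logs that satisfy the conditions of the theorem and

$$m_0\le\min_xm_x<2m_0,\qquad \kappa_0/2<\kappa\le\kappa_0,\qquad \max_x|\bar\epsilon_x|\le\eta .$$

Since $1/N\le\kappa\le H$, there are $O(\log^2N)$ nonempty slices.

Let $\mathcal B$ be any subset of a slice with $\mathbb P(\mathcal B)\ge e^{-3\Lambda}$, and let $\mathbb Q=\mathbb P(\cdot\mid\mathcal B)$. In Steps 3 and 4 we show that

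$$\mathbb E_{\mathbb Q}\|\alpha-\bar\alpha\|^2\lesssim\frac{K^2\Lambda\kappa_0}{m_0},\qquad |\mathbb E_{\mathbb Q}W|\lesssim K\Lambda\sqrt{\frac{\kappa_0}{m_0}} .\tag{EC.5}$$

Apply Theorem 1 to $\mathbb Q$. The vector $B$, restricted to ordinary transitions, satisfies $\mathbb E\|B\|^2\le6\Lambda$. A prime denotes a quantity computed from the shadow outcomes. When the real and shadow replays share their randomness, they agree until a marked transition is drawn. Given both logs and the marks, this happens with probability at most $\sum_{i\in\mathcal M}\alpha_i$.

**Step 3: The usage probabilities.** Put $z=\mathbb E\|A-D\|^2$ and $z'=\mathbb E\|A'-D\|^2$. The vector of visit counts of a replay has norm at most $K$. Hence

$$\|A-\mathbb E[A'\mid\mathcal G]\|\le2K\sum_i\alpha_iB_i\le2K\sqrt{\kappa_0}\,\|B\|,$$

and so

$$z\le2z'+48K^2\kappa_0\Lambda .\tag{EC.6}$$

Next consider three replays on the shadow log, with visit vectors $Z_1,Z_2,Z_3$. The second continues along the lists of the first, after the entries that the first consumed. This is possible because $m_x\ge2K$. By Theorem 1(II), $Z_1$ and $Z_2$ are independent with mean $D$. The third uses an independent shuffle, so that $z'=\mathbb E\langle Z_1-D,Z_3-D\rangle$.

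We can realize the second replay from the randomness of the third by skipping the transitions used by the first. Then $Z_2=Z_3$ unless the first and third share a transition, which has probability at most $\mathbb E\kappa'$. Consequently,

$$z'=\mathbb E\langle Z_1-D,Z_3-Z_2\rangle\le4K^2\,\mathbb E\kappa'.$$

Applying (EC.4) to both logs gives

$$\mathbb E\kappa'\le2\,\mathbb E\sum_x\frac{(A'_x)^2}{m_x}\le6\kappa_0+\frac{6(z+z')}{m_0}.$$

Since $m_0\ge144K^2$, we obtain $z'\le24K^2\kappa_0+(z+z')/6$. With (EC.6), this gives $z\lesssim K^2\kappa_0\Lambda$. Finally, by (EC.4),

$$\|\alpha-\bar\alpha\|^2=\sum_x\frac{(A_x-D_x)^2}{m_x}+\sum_x\Big(\sum_{i\text{ from }x}\alpha_i^2-\frac{A_x^2}{m_x}\Big)\le\frac{\|A-D\|^2+2K\kappa_0}{m_0}.$$

This proves the first bound in (EC.5).

**Step 4: The nonlinear term.** By Theorem 1(II), the shadow replay is a run in the true environment, so $\mathbb E\sum_i\alpha_i'\epsilon_i'=0$. Also $\mathbb E\bar\epsilon'_x=\mathbb E\,\epsilon(x,y'_{x,1})=0$, because the first entry after shuffling is a uniformly chosen ordinary transition. Thus $\mathbb EW'=0$.

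Condition on both logs and the marks. For $i\in\mathcal M$, let $\alpha_i^\circ\le\alpha_i$ be the probability that $i$ is the first marked transition drawn. Let $G$ and $G'$ be the expected sums of the residuals drawn after the first marked transition, in the real and shadow replays. Then

$$W-W'=\sum_{i\in\mathcal M}(\alpha_i^\circ-\bar\alpha_i)(\epsilon_i-\epsilon_i')+G-G'.$$

Given the past of a replay, its next draw is uniform on the unused ordinary transitions at the current pair. In the real log, the mean residual of these transitions is at most $(m_x\eta+K)/(m_x-K)\lesssim\eta$ in absolute value. The expected number of remaining steps is at most $H$. So $|G|\lesssim H\eta\sum_{i\in\mathcal M}\alpha_i$. The same bound holds for $G'$ when the shadow array is regular, and $|G'|\le H$ always. Since $|\epsilon_i-\epsilon_i'|\le1$,

$$|\mathbb EW|\lesssim\mathbb E\sum_{i\in\mathcal M}(\alpha_i-\alpha_i^\circ)+\mathbb E\sum_i|\alpha_i-\bar\alpha_i|B_i+H\eta\,\mathbb E\sum_i\alpha_iB_i+He^{-3\Lambda}.$$

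The first term equals $\mathbb E(|\Gamma\cap\mathcal M|-1)_+$, which is at most the expected number of pairs in $\Gamma\cap\mathcal M$. By Theorem 1(IV) and $|\Gamma|\le K$, it is at most

$$\mathbb E\Big(\sum_{i\in\Gamma}B_i\Big)^2\le K\,\mathbb E\sum_i\alpha_iB_i^2\le12K\Lambda\sqrt{\kappa_0/m_0}.$$

The last inequality uses $\max_i\alpha_i\le2\sqrt{\kappa_0/m_0}$, from (EC.4). By the Cauchy–Schwarz inequality and Step 3, the second and third terms are also $\lesssim K\Lambda\sqrt{\kappa_0/m_0}$. The fourth is at most $N^{-2}$. This proves (EC.5).

Now take $\mathcal B$ to be the part of a slice on which $\|\alpha-\bar\alpha\|^2$, $W$ or $-W$ exceeds its bound in (EC.5). Each of these sets must have probability less than $e^{-3\Lambda}$. Therefore, outside an event of probability $O(\log^2N)e^{-3\Lambda}\le e^{-p}\delta/2$, the conditions of the theorem imply that the array generating the log is regular and that

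$$\|\alpha-\bar\alpha\|\lesssim K\sqrt{\Lambda\kappa/n_*},\qquad |W|\lesssim K\Lambda\sqrt{\kappa/n_*}.\tag{EC.7}$$

We have $\|\alpha\|^2=\kappa$ and $\|\bar\alpha\|^2=\sum_xD_x^2/m_x$. For large $C$, the first bound therefore proves (I). The second then gives $|W|\lesssim\Delta$.

**Step 5: The linear term.** We use the inequality of Freedman (1975). For a martingale started at zero with increments bounded by $b$, the probability that its absolute value exceeds $\sqrt{2st}+bt$ while its predictable variation is at most $s$ is at most $2e^{-t}$.

Slice the logs anew, by powers of two $m_0,\kappa_0,v_0$ with

$$m_0\le\min_xm_x<2m_0,\qquad \frac{\kappa_0}2<\sum_x\frac{D_x^2}{m_x}\le\kappa_0,\qquad \frac{v_0}2<N^{-2}+\sum_x\frac{D_x^2\sigma_x^2}{m_x}\le v_0 .$$

There are $O(\log^3N)$ nonempty slices. On each of them, $D_x/m_x\le b:=\sqrt{\kappa_0/m_0}$ for all $x$.

Run the process of Appendix EC.2.1 under $\mathbb P$ with $M=N$. Consider the sum over $x$ of $D_x$ times the mean residual in the pool of $x$. Stage 1 builds this sum from independent centered terms bounded by $D_x/N\le b$. In Stage 2 it is a martingale, since removing a uniformly random card preserves the mean of a pool in expectation. A draw from a pool of size $k$ changes the sum by at most $D_x/(k-1)$. Stop before any draw for which $k-1<m_0$ or $D_x/(k-1)>b$.

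On the slice this stopping does not occur, and the martingale ends at $\sum_xD_x\bar\epsilon_x$. If the array is also regular, the predictable variation is at most

$$\sum_xD_x^2(\sigma_x+\eta)^2\Big(\frac1N+\sum_{k>m_x}\frac1{(k-1)^2}\Big)\le6v_0+6\eta^2\kappa_0 .$$

Apply Freedman's inequality with $t$ a large absolute multiple of $\ell$, and sum over the slices. Outside a further event of probability $e^{-p}\delta/2$,

$$\Big|\sum_xD_x\bar\epsilon_x\Big|\lesssim\sqrt{v\ell}+\Lambda\sqrt{\kappa_*/n_*}.$$

With (EC.3), this proves (II).

**Step 6: The variance estimate.** The empirical Bellman operator is a $\gamma$-contraction that maps $Q$ to $Q+\bar\epsilon$. Its fixed point is therefore within $H\eta$ of $Q$, and $|\hat\epsilon_i-\epsilon_i|\le2H\eta$. The triangle inequality, regularity and (EC.7) give

$$\Big|\sqrt{\hat v}-\Big(\sum_x\frac{D_x^2\sigma_x^2}{m_x}\Big)^{1/2}\Big|\le2H\eta\|\alpha\|+\|\alpha-\bar\alpha\|+\eta\|\bar\alpha\|\lesssim H\Lambda^{3/2}\sqrt{\kappa_*/n_*}.$$

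Replacing $m_x$ by $n_x$ costs $O(\sqrt{\kappa_*}/n_*)$. Since $\ell\le\Lambda$, (III) follows. □

### EC.3.3. Proofs for Section 5.3

*Proof of Theorem 4.* Put

$$h=\min\Big\{\sqrt{\frac{\log(1/\delta)}{9\bar v}},\ \frac1{2\bar K\bar b}\Big\},\qquad d\tilde P_x=\Big(1+\frac{hD_x}{\mathbb En_x}\,\epsilon(x,\cdot)\Big)dP_x\quad(x\in\mathcal X_\pi),$$

and leave the other pairs unchanged. The density differs from $1$ by at most $1/(2\bar K)$. By the chain rule and the inequality $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$, the laws of the two logs satisfy

$$\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})=\sum_x\mathbb En_x\,\mathrm{KL}(P_x\|\tilde P_x)\le h^2\bar v\le\tfrac19\log(1/\delta).$$

Under $\tilde P_x$, the residual has mean $g(x)=hD_x\sigma_x^2/\mathbb En_x\in[0,h\bar b]$. Telescoping gives $\tilde R_\pi-R_\pi=\sum_t\gamma^t\,\tilde{\mathbb E}_\pi g(x_t)$. Paths of at most $\bar K$ steps have likelihood ratio at least $1/2$. Therefore

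$$\tilde R_\pi-R_\pi\ge\tfrac12\big(h\bar v-H\gamma^{\bar K}h\bar b\big)\ge h\bar v/4 .$$

Suppose that the interval were shorter than $h\bar v/4$ with $\mathbb P$-probability more than $1/2$. It would then miss $\tilde R_\pi$ with $\mathbb P$-probability at least $1/4$, and with $\tilde{\mathbb P}$-probability at most $\delta$. By data processing,

$$\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})\ge\tfrac14\log(1/\delta)-\log2\ge\tfrac18\log(1/\delta),$$

which is a contradiction. □

*Proof of Proposition 1.* It suffices to show that $\mathbb E[\mathbf 1_{\mathcal E}/n_x]\le2\log(eN)/\mathbb En_x$ for each $x\in\mathcal X_\pi$.

(I) Let $h=\lceil N/2\rceil$, and let $Z\in[1,h]$ be the number of visits to $x$ in $h$ steps of the logging chain started at $x$. By the strong Markov property, $\mathbb En_x\le2\mathbb EZ$ and $\mathbb E[\mathbf 1_{\mathcal E}/n_x]\le\mathbb E[1/Z]$.

Return times are independent and identically distributed, so $\Pr(Z>j+k)\le\Pr(Z>j)\Pr(Z>k)$. Summing in blocks of length $k$ gives $\Pr(Z\le k)\le k/\mathbb EZ$. Hence

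$$\mathbb E\frac1Z=\frac1h+\sum_{k=1}^{h-1}\frac{\Pr(Z\le k)}{k(k+1)}\le\frac{\log(eN)}{\mathbb EZ}.$$

(II) Let $J_x$ be the number of episodes that visit $x$. Given $J_x$, the count $n_x$ is a sum of $J_x$ independent geometric variables $Z_j$ with a common mean $\mu$. In particular, $\mathbb En_x=\mu\,\mathbb EJ_x$.

On $\mathcal E$ we have $1/n_x\le J_x^{-2}\sum_j\mathbf 1\{Z_j\le N\}/Z_j$, and each summand has mean at most $\log(eN)/\mu$. Since $J_x$ is a sum of independent indicators,

$$\mathbb E\frac{\mathbf 1\{J_x\ge1\}}{J_x}\le2\int_0^1\mathbb E\,z^{J_x}\,dz\le2\int_0^1e^{-(1-z)\mathbb EJ_x}\,dz\le\frac2{\mathbb EJ_x}.$$

Multiplying the two bounds proves the claim. □
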